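# Predict then Repeat: Recovering the Largest Stable Feature of a Linear Mixture from Two Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict then Interpolate (Bao et al., 2021) uses a classifier's mistakes to expose unstable correlations, and leaves open what repeated partitioning can achieve. We show that a corrected form of repetition finds the largest stable feature compatible with two environments. It can remove unstable features whose distribution is identical in both.

We assume that the input is an unknown invertible linear mixture of stable and unstable features that are independent given the label. Apart from sub-Gaussian tails, their distributions are arbitrary. With $k$ unstable dimensions out of $d$, the algorithm makes $\tilde O(k)$ calls to an optimizer over pairs of bounded-weight logistic classifiers. From $n$ examples per class and environment, its error is $\tilde O(\sqrt{d/n})$ times a polynomial in $k$, the number of classes, the tail and weight bounds, and an inverse connectivity constant. We prove that this constant is always positive. The stable feature may undergo covariate shift if the environments overlap, at the added cost of estimating their two posteriors.

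A variant runs in polynomial time when connectivity is visible in cumulants of bounded order. This holds for nondegenerate binary attributes whose correlation graph connects them to the environment. Polynomial time in general would break continuous LWE.

## 1 Introduction

Group-robust training protects a classifier against the attributes that someone has annotated. A dataset usually has many others. Bao et al. (2021) proposed Predict then Interpolate (PI) to reach them: a classifier from one environment divides another into correct and wrong predictions, and these sets become the groups. In their experiments, environments defined by a single attribute improved robustness to many attributes that the learner never saw.

Their theory explains only part of this. It concerns one feature whose correlation with the label differs between environments, and it does not show that the final classifier ignores that feature. They suggest feeding the partitions back in as new environments and leave this to future work. We ask how much of the hidden bias two environments can reveal, and how much data it takes.

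Comparing the environments directly is not enough. An attribute may be tied to the environment only through a chain of other attributes, so that its own distribution does not change. It then passes every invariance test. Repeated partitioning can follow the chain, but this creates a statistical difficulty. Each learned classifier depends slightly on the stable feature, and the next partition inherits the error. If every round multiplies the error by a constant, a chain of length $k$ costs exponentially many examples.

We propose Predict then Repeat, an iteration that *squares* the inherited error. Each round has three steps. It finds a classifier on the kept features whose mistakes are correlated with those of a classifier on the discarded features. It converts this pair into a new unstable direction, using a correction that cancels the first-order error. It then pools the directions found so far.

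For linear mixtures of conditionally independent, sub-Gaussian features, we prove the following.

- There is a unique largest stable feature, and correlated mistakes always suffice to identify it (Theorem 1).
- Given an optimizer for the first step, the algorithm keeps this feature and decorrelates the mistakes made on kept and discarded features. This needs no identifiability or conditioning assumption. Once its tolerance is below the connectivity, it recovers the feature, with sample complexity polynomial in $k$ and nearly linear in $d$ (Theorem 2).
- One annotated attribute suffices to remove any number of hidden, nondegenerate binary attributes connected to it, in polynomial time (Theorem 3 and Corollary 1). On one such family, methods that impose invariance on the representation have test accuracy $O(1/k)$ (Proposition 1).

## 2 Related work

**Removing biases with mistakes:** PI, its transfer variant (Bao et al., 2022) and JTT (Liu et al., 2021) build groups from prediction errors. From PI we take the conditional independence model, the use of mistakes and the suggestion to iterate. Our update is different from running PI repeatedly.

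**Removing biases with few environments:** In a linear Gaussian model, IRM (Arjovsky et al., 2019) needs more environments than there are unstable dimensions (Rosenfeld et al., 2021). Chen et al. (2022) and Wang et al. (2023) reduce this to two when the covariance changes in every unstable direction and the stable distribution is fixed. Zhou et al. (2026) give Gaussian rates under diversity and curvature assumptions, and a conditional hardness result. These guarantees require each unstable direction to be exposed by a difference between training environments. We require neither this nor Gaussianity.

**Finding independent subspaces:** Our target is a nonparametric, multi-population form of the envelope of Cook et al. (2010). Its uniqueness parallels that of independent subspace analysis (Gutch and Theis, 2012). The closest algorithm is that of Vempala and Xiao (2011), who also grow a subspace by following dependence, using the first $r$ moments. Their efficient guarantee assumes a Gaussian complement, and their algorithm for a general complement takes time $d^{O(k+r)}$. Theorem 3 takes time polynomial in $k$ with a general complement, and Theorem 2 needs no condition on low-order moments.

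We borrow several tools. The vector in Stage 2 has the form used in non-Gaussian component analysis (Blanchard et al., 2006), with a test function from Stein's equation (Stein, 1972). Its second-order error is related to the fast convergence of FastICA (Hyvärinen, 1999). Stage 3 uses the double commutator of Maehara and Murota (2011) and a rounding step in the spirit of the quantum Cheeger inequality (Hastings, 2007). We count rounds with the log-determinant potential familiar from linear bandits.

## 3 Method

We observe two environments with laws $P_1,P_2$ over inputs $X\in\mathbb R^d$ and labels $Y$ taking $q$ values. A *splitting* is an invertible linear map $X\mapsto(S,U)$ such that $S$ and $U$ are independent given $Y$ in both environments. We treat two meanings of a *stable* splitting.

- **Setting A.** The law of $S$ given $Y$ is the same in both environments. Their supports may be disjoint, as when an attribute defines them.
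- **Setting B.** The law of $S$ may change, but $P_2(y\mid S)\propto c_yP_1(y\mid S)$ for constants $c_y>0$. Here we assume that the $2q$ class-conditional laws of $X$ are mutually absolutely continuous.

In each setting we arrange the data into $m$ *cells* and attach an *anchor* $Z$ to every example.

In Setting A there is one cell per label. We choose an environment by a fair coin $Z\in\{0,1\}$ and draw $X$ from that class of that environment.

In Setting B there is one cell per environment and label, and $Z$ is the probability vector proportional to $\big(P_2(y\mid X)/P_1(y\mid X)\big)_y$. For binary labels, this is the posterior on PI's set of mistakes (Bao et al., 2021, Proposition 1).

We center $X$ within each cell $c$ and write $\Sigma_c$ for its covariance. We assume that the average of the $\Sigma_c$ is invertible, and use coordinates in which it equals $I$. In these coordinates we assume, for some $B\ge1$, that
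$$\mathbb E_c\exp\big((w\cdot X)^2/B^2\big)\le2\qquad\text{for all cells }c\text{ and unit vectors }w.$$
In particular, $\Sigma_c\preceq B^2I$.

Hats denote empirical quantities, computed after empirical centering and multiplication by the empirical whitening matrix $\hat A$. The algorithm is rotation equivariant, so in the analysis we take $\hat A$ symmetric and positive definite. We write $P_W$ for the orthogonal projection onto $W$, $\|\cdot\|$ for the operator norm, $[M,M']=MM'-M'M$, and $\sigma$ for the logistic function.

### 3.1 Algorithm

The algorithm starts from one question.

*Can the mistakes of an unstable classifier serve as a new environment?*

Suppose a classifier $g$ uses only $U$ and $Z$. Within a cell, $S$ has the same law on its correct and wrong predictions. If a second classifier $h$ performs differently on these two sets, it must therefore use an unstable feature.

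Let $W$ be the subspace discarded so far. A *pair across $W$* consists of
$$g(x,z)=\sigma(\xi\cdot x+a\cdot z+b),\qquad h(x)=\sigma(\eta\cdot x+b'),$$
where $\xi\in W$, $\eta\in W^\perp$, $|\xi|,|a|,|\eta|\le R$ and $b,b'\in\mathbb R$. Read $g$ and $h$ as the probabilities that two independently randomized classifiers predict the cell's label. Then $\mathrm{Cov}_c(g,h)$ is the covariance of their mistakes. Define
$$D(W)=\max_c\ \sup_{(g,h)\text{ across }W}|\mathrm{Cov}_c(g,h)|.$$

The inputs are a tolerance $\gamma\in(0,1]$, a weight bound $R\ge1$, and an upper bound $k\ge1$ on the number of unstable dimensions. One can always take $k=d$. Set $\kappa=\gamma/(4R^2)$ and $\tau=64k^3/\kappa^2$. Starting from $W=\{0\}$ and an empty pool of vectors, we repeat three stages.

**Stage 1:** Over cells and pairs across $W$, maximize
$$J=|\widehat{\mathrm{Cov}}_c(g,h)|-\kappa|\eta|^2 .$$
If the value found is below $\gamma/2$, stop and return the representation $\Phi=P_{W^\perp}\hat A$.

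**Stage 2:** For the chosen cell and pair, let $s=(\eta^\top\hat\Sigma_c\eta)^{1/2}$ and $\bar g=\hat{\mathbb E}_c\,g$. With $N$ standard normal, define
$$f(t)=\int_0^1\mathbb E\,\sigma'\big(\rho t+\sqrt{1-\rho^2}\,sN+b'\big)\,d\rho,\qquad \psi(x,z)=\big(g(x,z)-\bar g\big)f(\eta\cdot x).$$
Compute
$$v=\hat{\mathbb E}_c\big[\psi X-\hat\Sigma_c\nabla_x\psi\big],$$
and add $u=(8R/\gamma)v$ to the pool. The first term of $v$ contrasts the weighted mean input on the correct and wrong predictions of $g$. The second term is the correction.

**Stage 3:** On $d\times d$ matrices, define $\hat{\mathcal L}(M)=\sum_c[\hat\Sigma_c,[\hat\Sigma_c,M]]$ and the smoothing map $\hat{\mathcal S}=e^{-\tau\hat{\mathcal L}}$. From the pool $u_1,\dots,u_t$, form
$$G=\hat{\mathcal S}\Big(\sum_{i}u_iu_i^\top\Big),\qquad H=\hat{\mathcal S}\big(I-(I+G)^{-1}\big).$$
Let $\theta$ be a point of $[1/4,1/2]$ farthest from the spectrum of $H$. Replace $W$ by the span of the eigenvectors of $H$ with eigenvalue above $\theta$.

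Stage 2 follows the dependence that covariances of $X$ do not explain. The smoothing in Stage 3 follows the dependence that they do explain. The final classifier is trained on $\Phi X$ and may be nonlinear.

### 3.2 A toy example

Let $Y,N_1,\dots,N_k$ be independent fair bits, with $k\ge3$.

- The stable bit $S$ equals $Y$ with probability $0.8$, with independent noise.
- The attribute $U_1=N_1$ defines the two environments.
- For $j\ge2$, the hidden attribute is $U_j=Y\oplus(N_{j-1}N_j)$.

The input is an unknown invertible linear image of $(S,U)$. In the test environment, $(S,Y)$ is unchanged, while $U$ given $Y=y$ has the pooled training law of $U$ given $Y=1-y$.

An *invariance rule* chooses a linear representation and a classifier on it to minimize pooled training error plus a nonnegative, possibly infinite, penalty. The penalty must vanish whenever the representation and label have the same joint law in both environments and the classifier is optimal for that law. This includes the IRM constraint for zero-one loss and class-conditional distribution matching.

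**Proposition 1.** *Every invariance rule has test accuracy at most $20/(k-2)$. The algorithm of Theorem 3, followed by the nearest-class-mean classifier, has test accuracy $0.8$ with probability at least $0.99$, using $\mathrm{poly}(k)$ examples and time.*

**Remark 1:** The features $(S,U_3,\dots,U_k)$ have exactly the same joint law with the label in both environments. We can discard $U_3$ because it depends on $U_2$ given the label, which no stable feature of a splitting can do. The same reasoning then reaches $U_4$, and so on.

### 3.3 Theoretical analysis

The proofs for this section are in Appendix B. Call a subspace $V$ *closed* if $P_{V^\perp}X$ is independent of $(P_VX,Z)$ in every cell.

**Proposition 2.** *In either setting, the stable splittings are exactly the pairs $(P_{V^\perp}X,P_VX)$ with $V$ closed, up to invertible linear maps on each part.*

**Theorem 1.** *There is a closed subspace $V^\ast$ contained in every closed subspace. Hence the stable feature of any stable splitting is a linear function of $S^\ast=P_{V^{\ast\perp}}X$. For every $R\ge 1$, the connectivity*
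$$\Gamma=\inf\{D(W):W\subsetneq V^\ast\}$$
*is positive. (We set $\Gamma=2$ if $V^\ast=\{0\}$.)*

Suppose that a stable splitting $(S,U)$ generated the data. Either $S$ is equivalent to $S^\ast$, or $U$ contains a further stable factor. In the second case, the same two environments are also generated by a splitting whose stable feature is $S^\ast$, and no learner can distinguish the two explanations.

From now on, let $P=P_{V^\ast}$ and $P^\perp=I-P$. The *leakage* $\delta(W)=\|P^\perp P_W\|$ measures how much of the stable feature is discarded.

We allow imperfect features and anchors. In each cell, we assume that the $n$ observed pairs $(X,Z)$ are within root-mean-square distance $\varepsilon_0$ of an i.i.d. sample from the model. In Setting A with exact features, $\varepsilon_0=0$. In Setting B, it includes the error in estimating $Z$ from the two environment-specific classifiers.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose $k\ge\dim V^\ast$ and $\beta\in(0,1/2)$, and put*
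$$\Lambda=k+m+B+R+1/\gamma,\qquad \varepsilon_n=\sqrt{\frac{d\log(nd/\beta)}{n}}+\varepsilon_0 .$$
*Assume that $\varepsilon_n\le\Lambda^{-C}$ and that Stage 1 is solved to additive accuracy $\varepsilon_n$. With probability at least $1-\beta$, the algorithm stops within $Ck\log\Lambda$ rounds, and:*

*(a) it keeps the stable feature: $\delta(W)\le\Lambda^C\varepsilon_n$;*

*(b) it decorrelates the mistakes: $D(W)<\gamma$;*

*(c) if $\gamma\le\Gamma/2$, it recovers the stable feature: $\|\Phi-P^\perp\|\le\Lambda^C\varepsilon_n$.*

Parts (a) and (b) hold uniformly over all distributions with the given tail bound, however close they are to being unidentifiable. The key step is that a subspace with leakage $\delta$ produces a new direction with leakage of order $\delta^2+\varepsilon_n$.

Part (c) controls every test environment with a finite first moment. If the loss of the final predictor is $L$-Lipschitz in its input, its risks on $\Phi X$ and on $S^\ast$ differ by at most $L\Lambda^C\varepsilon_n\,\mathbb E_{\rm test}|X|$, where inputs are now uncentered. The second risk depends only on the law of $(S^\ast,Y)$.

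**Remark 2:** With enough classes, a first classifier can supply the linear mixture, as in Hyvärinen and Morioka (2016). In Setting A, let the raw input be any injective measurable function of $(S,U)$, and let the cell laws be mutually absolutely continuous. Each cell law is a product, so the vector of log-likelihood ratios between classes has the form $\lambda_S(S)+\lambda_U(U)$. If the two terms vary in linearly independent subspaces, Theorem 2 applies to these logits, with their estimation error included in $\varepsilon_0$. This requires more classes than the two dimensions combined.

**Polynomial time:** Stage 1 is nonconvex, but it can be replaced when the dependence has low order. Write $\tilde X=(X,Z)$, and let $\tilde W$ be the sum of $W$ and the anchor coordinates. Let $D_r(W)$ be the largest joint cumulant
$$\big|\mathrm{cum}_c(\eta\cdot X,\ \zeta_2\cdot\tilde X,\dots,\zeta_j\cdot\tilde X)\big|$$
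over cells, orders $2\le j\le r$, and unit vectors with $\eta\in W^\perp$ and $\zeta_2\in\tilde W$.

**Theorem 3.** *Fix $r\ge2$. Suppose $\varepsilon_0=0$ and $D_r(W)\ge\gamma$ for all $W\subsetneq V^\ast$. A variant of the algorithm returns $\Phi$ with $\|\Phi-P^\perp\|\le\epsilon$ with probability at least $1-\beta$. The numbers of examples, arithmetic operations and eigendecompositions are polynomial in $d,m,B,1/\gamma,1/\epsilon$ and $1/\beta$.*

The hypothesis holds in a model of the natural environments studied by Bao et al.

**Corollary 1.** *In Setting A, let $(S,U)$ be a stable splitting with $U\in\{0,1\}^k$ and $\mathrm{Cov}_c(U)\succeq\alpha I$ in every cell. Join two of the variables $Z,U_1,\dots,U_k$ when their covariance has absolute value at least $\alpha$ in some cell. If this graph is connected, then $S$ is equivalent to $S^\ast$, and the cumulant hypothesis of Theorem 3 holds with $r=4$ and $\gamma=(\alpha/(km))^{C}$, for an absolute constant $C$.*

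The joint law of the attributes is otherwise unrestricted, and $S$ needs only sub-Gaussian tails.

Some restriction is needed for polynomial time. In *continuous LWE*, we receive independent pairs $(X,t)$ with $X\sim\mathcal N(0,I_d)$. We must decide whether $t$ is independent and uniform modulo $1$, or
$$t=(2\sqrt d\;w\cdot X+N/2)/\sqrt{2\pi}\pmod 1$$
for a hidden unit vector $w$ and standard normal noise $N$. Bruna et al. (2021) show that an efficient algorithm for this problem gives efficient quantum algorithms that approximate worst-case lattice problems within polynomial factors.

**Proposition 3.** *Unless continuous LWE is solvable in polynomial time, no algorithm recovers $V^\ast$ to error $\epsilon$, with probability $2/3$, in time polynomial in $d,R,1/\Gamma$ and $1/\epsilon$. This holds already in Setting A with $k=1$, binary labels and constant $B$.*

## 4 Conclusion

For linear mixtures of conditionally independent features, two environments determine a largest stable feature, and repeated comparison of mistakes finds it. The correction step keeps the sample complexity polynomial in the number of unstable features.

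Conditional independence is essential: a feature that depends on an unstable one given the label is discarded, even if it would have stayed unchanged at test time. We have not optimized the polynomial factors or evaluated the algorithm empirically.

## A A toy example

**Proof of Proposition 1.** The vector $(Y,S,U_3,\dots,U_k)$ is independent of $N_1$. The representation $(S,U_3,\dots,U_k)$, with its optimal classifier, therefore has zero penalty.

The bits $N_{j-1}N_j$ have mean $1/4$ and variance $3/16$. Consecutive ones have covariance $1/16$, and other pairs are independent. By Chebyshev's inequality, the majority vote of $U_3,\dots,U_k$ errs with probability at most $5/(k-2)$. So every invariance rule has at most this training error.

Since $P(s\mid y)\le4P(s\mid1-y)$, we have $P_{\rm test}(x,y)\le4P_{\rm train}(x,1-y)$. The test accuracy of any classifier is thus at most four times its training error. This proves the first claim.

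Within a class, $\mathrm{Var}(U_1)=1/4$ and $|\mathrm{Cov}(U_1,U_2)|=1/8$, and $U_1$ is independent of the later attributes. The inequalities
$$2|t_1t_2|\le\tfrac32t_1^2+\tfrac23t_2^2,\qquad 2|t_jt_{j+1}|\le t_j^2+t_{j+1}^2$$
give $\mathrm{Cov}_c(U)\succeq I/24$. Hence Corollary 1 applies with $\alpha=1/24$ and the path $Z,U_1,\dots,U_k$.

All normalized inputs have norm $O(\sqrt k)$. Apply Theorem 3 with $\epsilon$ a small constant times $k^{-1/2}$. Then $\Phi X$ is within a small constant of the normalized stable bit on every possible input. The nearest-class-mean classifier consequently predicts $S$. ∎

## B Theoretical analysis

### B.1 Identification

**Proof of Proposition 2.** We claim that an invertible linear map $X\mapsto(S,U)$ is a stable splitting exactly when $S$ is independent of $(U,Z)$ in every cell.

In Setting A, this independence says that $S$ is independent of the environment given the label, and of $U$ given both. That is the definition.

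In Setting B, both conditions imply that the cell laws of $(S,U)$ are products. Their factors are mutually absolutely continuous. Fixing a label $y_0$, Bayes' rule gives
$$\log\frac{Z_y}{Z_{y_0}}=a_y(S)+b_y(U),\qquad a_y(S)=\log\frac{P_2(y\mid S)P_1(y_0\mid S)}{P_1(y\mid S)P_2(y_0\mid S)},$$
for some functions $b_y$. Stability means that every $a_y$ is constant. In that case $Z$ is a function of $U$, so the independence holds. Conversely, under the independence, $a_y(S)$ is a function of $(U,Z)$. It is then independent of itself and hence constant.

Finally, $S$ and $U$ are uncorrelated in every cell, and the $\Sigma_c$ average to $I$. The linear functionals defining $S$ and $U$ therefore span orthogonal complements. ∎

We will use the continuity bound
$$|D(W)-D(W')|\le BR\,\|P_W-P_{W'}\|.\tag{1}$$
To see it, project $\xi$ onto $W'$ and $\eta$ onto $W'^\perp$. Each moves by at most $R\|P_W-P_{W'}\|$. Now use $|\sigma'|\le1/4$ and Cauchy–Schwarz.

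**Proof of Theorem 1.** The space $\mathbb R^d$ is closed. For the existence of $V^\ast$, it suffices to show that the intersection of closed subspaces $V,V'$ is closed.

Fix a cell. Let $(X_0,Z)$ have the cell law, and let $X_1,X_2,\dots$ be independent copies of $X$, independent of $(X_0,Z)$. Let $Q_j$ alternate between $P_V$ and $P_{V'}$, and define
$$T_0=X_0,\qquad T_j=Q_jT_{j-1}+(I-Q_j)X_j.$$
By closedness, $(T_j,Z)$ has the cell law for every $j$. Put $\Pi=P_{V\cap V'}$. Then $\Pi T_j=\Pi X_0$ and
$$(I-\Pi)T_j=(Q_j\cdots Q_1-\Pi)X_0+X_j',$$
where $X'_j$ depends only on $X_1,\dots,X_j$. Alternating projections converge to $\Pi$, so $((\Pi X_0,Z),X_j')$ converges in law to $((\Pi X,Z),(I-\Pi)X)$. A weak limit of product laws is a product. Thus $V\cap V'$ is closed.

Next suppose $D(W)=0$. Let $A=\xi\cdot X+a\cdot Z$ and $A'=\eta\cdot X$ be admissible scores, and let $\ell,\ell'$ be independent logistic variables. The identity
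$$\mathrm{Cov}_c(\sigma(A+b),\sigma(A'+b'))=0\quad\text{for all }b,b'$$
says that $\ell-A$ and $\ell'-A'$ are independent. The logistic characteristic function has no real zeros, so $A$ and $A'$ are independent. By scaling, this holds for all $\xi\in W$, all $a$ and all $\eta\in W^\perp$. Hence $W$ is closed.

It follows that $D(W)>0$ for every $W\subsetneq V^\ast$. These subspaces form a finite union of compact Grassmannians, so (1) gives $\Gamma>0$. ∎

### B.2 One round

We write $x\lesssim y$ if $x\le\Lambda^{C'}y$ for an absolute constant $C'$. For a vector $w$, put $w_U=Pw$ and $w_S=P^\perp w$. In each cell, $X_S$ is centered and independent of $(X_U,Z)$, and $\Sigma_c$ commutes with $P$.

Call the data *$\varepsilon$-accurate* if $\|\hat A-I\|\le\varepsilon$ and, in every cell,
$$\|\hat\Sigma_c-\Sigma_c\|\le\varepsilon,\qquad |\widehat{\mathrm{Cov}}_c(g,h)-\mathrm{Cov}_c(g,h)|\le\varepsilon,\qquad |v-v^\circ|\le\varepsilon,$$
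where $v^\circ=\mathbb E_c[\psi X-\Sigma_c\nabla_x\psi]$. The bounds must hold for all weights of norm at most $R$, all biases, all $\bar g\in[0,1]$ and all $s\in[0,2BR]$.

**Lemma 1.** *Under the hypotheses of Theorem 2, with probability at least $1-\beta$ the data are $\varepsilon$-accurate for some $\varepsilon$ with $\varepsilon_n\le\varepsilon\lesssim\varepsilon_n$.*

*Proof.* First consider the exact sample in population coordinates. Bernstein's inequality on a constant-mesh net of the sphere bounds the errors of its means and covariances by $\lesssim\varepsilon_n$. Also, all inputs have norm at most $M_0=O(B\sqrt{d+\log(nm/\beta)})$. These bounds hold with probability at least $1-\beta/2$.

For fixed parameters and a unit vector $e$, the variables $g$, $h$, $gh$, $(e\cdot X)\psi$ and $e\cdot\nabla_x\psi$ have sub-Gaussian norm $\lesssim1$. Clipping the biases at a sufficiently large polynomial in $\Lambda,M_0,\log n$ changes their empirical and population means by $\lesssim1/n$, by the exponential tails of $\sigma'$ and the tail bound on $X$.

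These means are Lipschitz in the $O(d+m)$ parameters, including $e,\bar g,s$, with constant polynomial in $\Lambda$ and $M_0$. A net that approximates them within $1/n$ has logarithmic size $O((d+m)\log(nd\Lambda/\beta))$. The sub-Gaussian Hoeffding inequality and a union bound give uniform error $\lesssim\varepsilon_n$ with probability at least $1-\beta/2$.

Finally, observation error, empirical centering and empirical whitening change $Z$ and each unit projection of $X$ by $\lesssim\varepsilon_n$ in empirical $L^2$. Each variable above is a bounded Lipschitz function of $Z$ and two projections, possibly multiplied by a third projection. By Cauchy–Schwarz, its empirical mean changes by $\lesssim\varepsilon_n$. The same holds for the covariances. ∎

The rest of the argument is deterministic. Assume that the data are $\varepsilon$-accurate, with $\varepsilon\le1$.

**Lemma 2.** *If Stage 1 is solved to accuracy $\varepsilon$ on $W$, then $|\xi_S|^2+|\eta_S|^2\lesssim\delta(W)^2+\varepsilon$.*

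*Proof.* Write $\delta=\delta(W)$. Since $\xi\in W$, we have $|\xi_S|\le R\delta$. To bound $\eta_S$, we construct a competitor to $h$.

Let $X_S'$ be an independent copy of $X_S$, and put
$$\tilde h=\sigma(\eta_U\cdot X+\eta_S\cdot X_S'+b').$$
Given $(X_U,Z)$, the variable $\tilde h$ has the law of $h$ and is independent of $g$. Therefore
$$|\mathrm{Cov}_c(g,h)-\mathrm{Cov}_c(g,\tilde h)|=\big|\mathbb E_c\,\mathrm{Cov}_c(g,h\mid X_U,Z)\big|\le B^2|\xi_S||\eta_S|/16 .$$
Since $\mathrm{Cov}_c(g,\tilde h)$ is an average over biases, some $b''$ satisfies
$$|\mathrm{Cov}_c(g,\sigma(\eta_U\cdot X+b''))|\ge|\mathrm{Cov}_c(g,\tilde h)|.$$

Now let $\eta'=P_{W^\perp}\eta_U$ and $h'=\sigma(\eta'\cdot X+b'')$. As $P_W\eta=0$, we have
$$|\eta'-\eta_U|=|P_W\eta_S|\le\delta|\eta_S|,\qquad |\eta'|^2\le|\eta|^2-|\eta_S|^2.$$
So $(g,h')$ is a pair across $W$, and
$$|\mathrm{Cov}_c(g,h')|\ge|\mathrm{Cov}_c(g,h)|-B^2R\delta|\eta_S|.$$
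Comparing the empirical objectives of the two pairs gives $\kappa|\eta_S|^2\le B^2R\delta|\eta_S|+3\varepsilon$. Hence $|\eta_S|^2\le B^4R^2\delta^2/\kappa^2+6\varepsilon/\kappa$. ∎

Call $W$ *aligned* if $\|[\hat\Sigma_c,P_W]\|\le\kappa$ for every cell.

**Lemma 3.** *There is $L$ with $2\le L\lesssim1$ such that, whenever $W$ is aligned and Stage 1 does not stop, the new vector satisfies*
$$|u|\le L,\qquad |P_{W^\perp}u|\ge2,\qquad |P^\perp u|\le L\big(\delta(W)^2+\varepsilon\big).\tag{2}$$

*Proof.* The functions $f,f',f''$ are bounded by $1$. Thus $|\psi|\le1$ and $|\nabla_x\psi|\le2R$, which gives the first bound.

For the second, Gaussian integration by parts gives
$$\frac{d}{d\rho}\,\mathbb E\,\sigma\big(\rho t+\sqrt{1-\rho^2}\,sN+b'\big)=t\,\mathbb E\sigma'-\rho s^2\,\mathbb E\sigma'',$$
with the same argument in each term. Integrating over $\rho$ yields
$$tf(t)-s^2f'(t)=\sigma(t+b')-\mathbb E\,\sigma(sN+b').$$
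Since $\hat{\mathbb E}_c(g-\bar g)=0$, it follows that
$$\eta\cdot v=\widehat{\mathrm{Cov}}_c(g,h)-(\eta^\top\hat\Sigma_c\xi)\,\hat{\mathbb E}_c\big[g(1-g)f(\eta\cdot X)\big].$$
The first term has absolute value at least $\gamma/2$. By alignment, the second has absolute value at most $R^2\kappa=\gamma/4$. Since $\eta\in W^\perp$, we get $|P_{W^\perp}v|\ge\gamma/(4R)$, as required.

For the third bound, write $\psi=\Psi(\xi\cdot X,\eta\cdot X,Z)$. The partial derivatives of $\Psi$ in its first two arguments, up to order two, are bounded by $1$. Let $\Psi_0,\Psi_1,\Psi_2$ be its value and these two first partials at $(\xi_U\cdot X,\eta_U\cdot X,Z)$. They are jointly independent of $X_S$. With $\Delta=|\xi_S\cdot X|+|\eta_S\cdot X|$, Taylor's theorem gives
$$\psi=\Psi_0+\Psi_1\,\xi_S\cdot X+\Psi_2\,\eta_S\cdot X+r_0,\qquad \nabla_x\psi=(\Psi_1+r_1)\xi+(\Psi_2+r_2)\eta,$$
where $|r_0|\le\Delta^2/2$ and $|r_1|,|r_2|\le\Delta$.

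Let $e\perp V^\ast$ be a unit vector. Then $e^\top\Sigma_c\xi=e^\top\Sigma_c\xi_S$, and likewise for $\eta$. By independence,
$$\mathbb E_c[(e\cdot X)\psi]=(e^\top\Sigma_c\xi_S)\,\mathbb E_c\Psi_1+(e^\top\Sigma_c\eta_S)\,\mathbb E_c\Psi_2+\mathbb E_c[(e\cdot X)r_0].$$
The correction cancels the first two terms exactly, leaving
$$e\cdot v^\circ=\mathbb E_c[(e\cdot X)r_0]-(e^\top\Sigma_c\xi_S)\,\mathbb E_cr_1-(e^\top\Sigma_c\eta_S)\,\mathbb E_cr_2 .$$
By Hölder's inequality, this is $O\big(B^3(|\xi_S|+|\eta_S|)^2\big)$. Lemma 2 and $|v-v^\circ|\le\varepsilon$ finish the proof. ∎

### B.3 All rounds

The next lemma uses only (2) and the accuracy of the covariances, so it also serves for Theorem 3.

**Lemma 4.** *Let $L\ge2$, and suppose that every vector produced from an aligned subspace satisfies (2). Let $T=O(k\log(kL))$ be the least positive integer with $T>k\log(1+TL^2)+1$, and set*
$$\nu=12mB^2\tau,\qquad K=4\big(TL^2(4+\nu)+\nu\sqrt k\big).$$
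*If $\max_c\|\hat\Sigma_c-\Sigma_c\|\le\varepsilon\le K^{-2}$, then fewer than $T$ vectors are added. Every subspace formed is aligned and has leakage at most $K\varepsilon$.*

*Proof.* **Smoothing.** For the Frobenius inner product, $\hat{\mathcal L}$ is self-adjoint and
$$\langle M,\hat{\mathcal L}M\rangle=\sum_c\|[\hat\Sigma_c,M]\|_F^2.$$
Hence $\hat{\mathcal S}$ is a self-adjoint contraction. It fixes $I$ and so preserves trace. Since $xe^{-2\tau x}\le1/\tau$ for $x\ge0$,
$$\|[\hat\Sigma_c,\hat{\mathcal S}M]\|_F\le\|M\|_F/\sqrt\tau.\tag{3}$$

The map also preserves positive semidefiniteness. For a single symmetric matrix $\Sigma$,
$$e^{-t[\Sigma,[\Sigma,\cdot]]}M=\mathbb E\big[e^{i\sqrt{2t}N\Sigma}Me^{-i\sqrt{2t}N\Sigma}\big],$$
and the Lie–Trotter formula extends positivity to the sum over cells. In particular, $G\succeq0$ and $0\preceq H\preceq I$.

Define $\mathcal L$ and $\mathcal S$ in the same way from the $\Sigma_c$. They have the same properties, and $\mathcal S$ also preserves the condition $M=PMP$. As operators on the Frobenius space,
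$$\|\hat{\mathcal S}-\mathcal S\|\le\tau\|\hat{\mathcal L}-\mathcal L\|\le\nu\varepsilon.$$

**Leakage.** We argue by induction on the pool size $t\le T$. The hypothesis is that $|u_i|\le L$ and $|P^\perp u_i|\le2L\varepsilon$ for all $i\le t$. Put $F=I-(I+G)^{-1}$, and compare with
$$G^\circ=\mathcal S\Big(\sum_iPu_iu_i^\top P\Big),\qquad F^\circ=I-(I+G^\circ)^{-1},\qquad H^\circ=\mathcal SF^\circ .$$
These three matrices are supported on $V^\ast$, and $\|F^\circ\|_F\le\sqrt k$. The hypothesis and the resolvent identity give
$$\|F-F^\circ\|_F\le\|G-G^\circ\|_F\le TL^2(4+\nu)\varepsilon.$$
Consequently $\|F\|_F\le2\sqrt k$ and $\|H-H^\circ\|_F\le K\varepsilon/4\le1/8$.

Every unit vector in $W$ has the form $Hw$ with $|w|\le4$. Since $P^\perp H^\circ=0$, we obtain $\delta(W)\le K\varepsilon$.

**Alignment.** As $H^\circ$ has rank at most $k$, at most $k$ eigenvalues of $H$ exceed $1/8$. So $\theta$ is at distance at least $1/(8k)$ from the spectrum. Eigenvalues on opposite sides of $\theta$ therefore differ by at least $1/(4k)$. Comparing entries in an eigenbasis of $H$ and using (3),
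$$\|[\hat\Sigma_c,P_W]\|_F\le4k\|[\hat\Sigma_c,H]\|_F\le8k^{3/2}/\sqrt\tau=\kappa.$$
Thus (2) applies to the next vector, and
$$|P^\perp u_{t+1}|\le L(K^2\varepsilon^2+\varepsilon)\le2L\varepsilon.$$
This closes the induction with the same constant.

**Termination.** For $M\succeq0$, we have $\det(I+M)\ge1+\operatorname{tr}M$. Adding $u$ therefore multiplies $\det(I+G)$ by at least
$$1+\operatorname{tr}\big((I+G)^{-1}\hat{\mathcal S}(uu^\top)\big)=1+u^\top(I-H)u\ge1+\tfrac12|P_{W^\perp}u|^2\ge3 .$$
After $t$ additions, $\log\det(I+G)\ge t$.

On the other hand, trace preservation gives
$$\operatorname{tr}(P^\perp G)=\sum_i|P^\perp u_i|^2+\operatorname{tr}\big(P(G^\circ-G)\big)\le4TL^2\varepsilon^2+\sqrt k\,K\varepsilon/4\le1.$$
By Ky Fan's principle, the eigenvalues of $G$ beyond the largest $k$ sum to at most $1$. Every eigenvalue is at most $tL^2$. Hence $t\le k\log(1+tL^2)+1$, which excludes $t=T$. ∎

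We need one more fact. If $\delta(W)<1$, then $W^\circ=PW$ has the same dimension as $W$, and every unit vector of $W$ is within $\delta(W)$ of $W^\circ$. For subspaces of equal dimension, this implies
$$\|P_W-P_{W^\circ}\|\le\delta(W).\tag{4}$$

**Proof of Theorem 2.** Work on the event of Lemma 1. By Lemma 3, we can apply Lemma 4 with $L,K\lesssim1$. For $C$ large enough, $\varepsilon\le K^{-2}$. This gives the bound on the rounds and part (a).

At termination, the optimization error, the sampling error and the penalty give
$$D(W)\le\gamma/2+2\varepsilon+\kappa R^2<\gamma,$$
which is part (b).

By (1) and (4), $D(W^\circ)\le D(W)+BRK\varepsilon<2\gamma$. If $\Gamma\ge2\gamma$, then $W^\circ$ cannot be a proper subspace of $V^\ast$. So $W^\circ=V^\ast$, and
$$\|\Phi-P^\perp\|\le\|\hat A-I\|+\|P_W-P\|\le(K+1)\varepsilon.$$
This is part (c). ∎

### B.4 Computation

**Proof of Theorem 3.** Take $k=d$ and $\kappa=\gamma/4$, and keep Stage 3. In this proof, "poly" denotes a polynomial in $d,m,B,1/\gamma$ that depends only on $r$.

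Let $\mathcal K_{c,j}$ be the order-$j$ cumulant tensor of $\tilde X$ in cell $c$. Define the symmetric matrix $M(W)$ by
$$\eta^\top M(W)\eta=\sum_c\Big(|\mathrm{Cov}_c(\eta\cdot X,Z)|^2+\sum_{j=3}^r\big\|\mathcal K_{c,j}(\eta,P_{\tilde W}\cdot,\cdot,\dots,\cdot)\big\|_F^2\Big).$$
In place of Stages 1 and 2, compute a top unit eigenvector $\eta$ of $P_{W^\perp}\hat M(W)P_{W^\perp}$. Stop if its eigenvalue is below $\gamma^2/8$. Otherwise add $u=(16/\gamma^2)\hat M(W)\eta$ to the pool.

The tensors have poly many entries, each a fixed polynomial in moments of order at most $r$. By Chebyshev's inequality and a union bound, a sample of size polynomial in $d,m,B,1/\varepsilon,1/\beta$ ensures, with probability at least $1-\beta$, that $\hat A$, the $\hat\Sigma_c$ and all the $\hat M(W)$ are within $\varepsilon$ of their population values.

We verify (2). Clearly $|u|\le\mathrm{poly}$. Also $\eta\in W^\perp$ and $\eta\cdot u\ge2$. For the leakage, take a unit vector $e\perp V^\ast$. Then $\mathrm{Cov}_c(e\cdot X,Z)=0$, and the other terms of $e^\top M(W)\eta$ are
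$$\big\langle\mathcal K_{c,j}(e,\cdots),\ (P_{\tilde W}\otimes I\otimes\dots\otimes I)\,\mathcal K_{c,j}(\eta,\cdots)\big\rangle .$$
Mixed cumulants of independent vectors vanish. So the first tensor is supported on the stable coordinates in every slot. Because $j\ge3$, one slot is not projected, and $\eta_U$ contributes zero. The contribution of $\eta_S$ is at most
$$\|P^\perp P_WP^\perp\|\,\|\mathcal K_{c,j}\|_F^2=\delta(W)^2\|\mathcal K_{c,j}\|_F^2 .$$
Thus (2) holds with $L=\mathrm{poly}$. For $\varepsilon\le1/\mathrm{poly}$, Lemma 4 shows that the algorithm stops after poly many rounds, at an aligned $W$ with $\delta(W)\le K\varepsilon$.

Suppose that $W^\circ\ne V^\ast$. By (4), for $\varepsilon\le1/\mathrm{poly}$,
$$\|[\Sigma_c,P_{W^\circ}]\|\le\kappa+2\varepsilon+2B^2K\varepsilon\le\gamma/2.$$
A cumulant witnessing $D_r(W^\circ)\ge\gamma$ therefore either has order at least three, or gives $|\mathrm{Cov}_c(\eta\cdot X,Z)|\ge\gamma/2$. In both cases, some unit vector $\eta\perp W^\circ$ satisfies $\eta^\top M(W^\circ)\eta\ge\gamma^2/4$.

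The matrix $M(W)$ is poly-Lipschitz in $P_W$. So the algorithm's eigenvalue is at least $\gamma^2/4-\mathrm{poly}\cdot\varepsilon>\gamma^2/8$, which contradicts termination. Hence $W^\circ=V^\ast$ and $\|\Phi-P^\perp\|\le(K+1)\varepsilon$. Choose $\varepsilon$ so that this is at most $\epsilon$. Finally, $\hat{\mathcal S}$ is computed from one eigendecomposition of a $d^2\times d^2$ matrix. ∎

**Proof of Corollary 1.** Write the centered attribute $U_j$ as $a_j\cdot X$. Then $|a_j|\le1/2$, and $V=\mathrm{span}(a_1,\dots,a_k)$ is closed. The Gram matrix of the $a_j$ is the average of the $\mathrm{Cov}_c(U)$, so it lies between $\alpha I$ and $kI$. It follows that, for $w\in V$,
$$\sum_j(a_j\cdot w)^2\ge\alpha|w|^2,\qquad \mathrm{Var}_c(w\cdot X)\ge(\alpha/k)|w|^2.\tag{5}$$
We also have $\Sigma_c\preceq mI$.

Let $W\subsetneq V$, and suppose $\chi=D_4(W)<(\alpha/(km))^C$. Fix a cell and an attribute $U_j$ with mean $p$. Put $A=(P_Wa_j)\cdot X$ and $A'=(P_{W^\perp}a_j)\cdot X$. Because $U_j$ is binary,
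$$(A+A')^2=(1-2p)(A+A')+p(1-p).$$
Multiply by $AA'$ and take expectations:
$$\mathbb E[A^3A']+2\mathbb E[A^2A'^2]+\mathbb E[AA'^3]=(1-2p)\,\mathbb E[A^2A'+AA'^2]+p(1-p)\,\mathbb E[AA'].$$
Every mixed cumulant of $A,A'$ of order at most four is bounded by $\chi$. Expanding the moments in cumulants gives $\mathrm{Var}(A)\mathrm{Var}(A')=O(m\chi)$. By (5),
$$\min\big(|P_Wa_j|,|P_{W^\perp}a_j|\big)\le\lambda,\qquad\text{where }\lambda=O\big((m\chi k^2/\alpha^2)^{1/4}\big).$$

Call $U_j$ *inside* if $|P_{W^\perp}a_j|\le\lambda$, and *outside* otherwise. An outside attribute has $|P_Wa_j|\le\lambda$. Count $Z$ as inside. In every cell, the covariance between an inside and an outside variable is at most $\chi+m\lambda$ in absolute value.

For $C$ large enough, $\chi+m\lambda<\alpha$ and $k\lambda^2<\alpha$. Connectivity then forces every attribute to be inside. A unit vector $w\in V\cap W^\perp$ now satisfies $\sum_j(a_j\cdot w)^2\le k\lambda^2<\alpha$, which contradicts (5).

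Thus $D_4(W)\ge(\alpha/(km))^C$ for every $W\subsetneq V$. Since $D_4$ vanishes on closed subspaces, $V=V^\ast$. ∎

**Proof of Proposition 3.** Given a sample $(X,t)$, draw an independent fair label, and set the environment bit $Z=1$ with probability $(1+\sin2\pi t)/2$. In the uniform case, $Z$ is a fair bit independent of $X$. In the planted case,
$$\mathbb E[2Z-1\mid X]=c_0\sin(\omega\,w\cdot X),\qquad c_0=e^{-\pi/4},\quad\omega=2\sqrt{2\pi d}.$$
Here $Z$ is again fair, and $V^\ast=\mathrm{span}(w)$.

Two integrations by parts give
$$\mathbb E[\sin(\omega N)\mathbf 1_{N>0}]=\frac1{\sqrt{2\pi}\,\omega}+O(\omega^{-2}).$$
Replacing the indicator by $\sigma(RN)$ changes this by $O(1/R)$. With $R=d$, the pair $g=\sigma(Z)$, $h=\sigma(R\,w\cdot X)$ shows that $\Gamma=\Omega(d^{-1/2})$.

The supposed algorithm would therefore find, in polynomial time, a unit vector $\hat w$ within $1/(100\,\omega)$ of $\pm w$. Then $|\mathbb E[(2Z-1)\sin(\omega\,\hat w\cdot X)]|$ is at least a positive constant. In the uniform case, this expectation is zero for every $\hat w$. Running the algorithm with a polynomial time limit and estimating the expectation on fresh samples distinguishes the two cases. ∎
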